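\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global $\Op(k^{-7/2})$ Convergence of Multilevel Regularized Newton Methods with Optimal Level Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
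\maketitle

\begin{abstract}
For convex objectives with Lipschitz-continuous Hessians, Tsipinakis and Voigt proved a global $\Op(k^{-2})$ rate for a multilevel Newton method with row-nested restriction operators. We give an accelerated multilevel method with the optimal rate $\Op(k^{-7/2})$. The restriction operators are arbitrary, and the leading constant is independent of them, of the number of levels, and of the level-selection parameters. For row-nested operators with orthonormal rows, we also bound the finest level reached within $k$ iterations. With a suitable choice of one parameter, no deterministic method with the same worst-case guarantee can postpone refinement by more than a constant factor. For the original method, we remove the row-nestedness hypothesis and find the sharp dependence of the $\Op(k^{-2})$ bound on the coarse tolerance.
\end{abstract}

\noindent\textbf{Key words.} multilevel optimization, regularized Newton methods, acceleration, worst-case complexity

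\smallskip\noindent\textbf{MSC codes.} 90C25, 90C60, 65K05, 90C06

\section{Introduction}

On convex functions with Lipschitz-continuous Hessians, Newton's method converges globally at the rate $\Op(k^{-2})$ once it is regularized, either by a cubic term \cite{NP} or by a shift proportional to the square root of the gradient norm \cite{DN,Mis}. Momentum improves the rate to $\Op(k^{-3})$ \cite{Nes}. The scheme of Monteiro and Svaiter \cite{MS}, as refined in \cite{CHJJS,KG}, attains $\Op(k^{-7/2})$, which is optimal for deterministic methods \cite{ASS}. All of these methods solve linear systems with the full Hessian.

Multilevel methods work instead with reduced Hessians $R_i\nabla^2f(x)R_i^\top$, where $R_1,\dots,R_\ell$ are restriction operators. Following Gratton, Sartenaer, and Toint \cite{GST}, level $i$ is called eligible for a gradient $g$ of the current model if
\begin{equation}\label{eq:elig}
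 \norm{R_ig}\ge\sigma\norm g,\qquad \norm{R_ig}\ge\varepsilon .
\end{equation}
Tsipinakis and Parpas \cite{TP} obtained an $\Op(k^{-2})$ rate by testing eligibility at both the current and the next iterate. Tsipinakis and Voigt \cite[Theorem~3.8]{TV} showed that the test at the current iterate is enough when the operators are row-nested. For general operators, their bound applies only once fine iterations make up a large enough share of the run \cite[Theorem~3.3]{TV}.

This leaves three gaps. The exponent $2$ is far from $7/2$. The constant produced by the proof in \cite{TV} grows at least like $\varepsilon^{-2\ell}$ as $\varepsilon\to0$. Finally, the theorem allows every iteration to be a fine one, so it does not guarantee that the linear systems get any smaller.

\medskip\noindent\textbf{Contributions.}
We address all three. Theorem~\ref{thm:main} shows that an accelerated multilevel method, which factorizes one reduced matrix per iteration, has error
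\[
 \Op\bigl(L\norm{x_0-x^*}^3(k-k_0)^{-7/2}\bigr)
\]
after $k$ iterations. Here $L$ is the Lipschitz constant of the Hessian, the hidden constant is absolute, and $k_0$ is $\ell$ plus a logarithmic term. Neither row-nestedness nor bounded sublevel sets are needed.

Theorem~\ref{thm:levels} controls the size of the linear systems. Let $H_j$ bound the curvature of $f$ orthogonal to level $j$. For row-nested operators with orthonormal rows, and with its one new parameter of order $L\norm{x_0-x^*}$, the method uses no level finer than $j$ for on the order of $(L\norm{x_0-x^*}/H_j)^{2/3}$ iterations. This holds for all $j$ at once, and the method does not know the $H_j$. By Proposition~\ref{prop:levels}, this refinement time is optimal. The key observation is that, after one smoothing step, the test \eqref{eq:elig} detects curvature that the current level fails to resolve.

We also sharpen \cite[Theorem~3.8]{TV} without changing its algorithm. Theorem~\ref{thm:mlrn} reduces the constant to order $(\ell+1)^2\varepsilon^{-1/5}$. For arbitrary operators it gives order $\varepsilon^{-1}$, with no condition on the share of fine iterations. Both orders are attained (Proposition~\ref{prop:sharp}).

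\subsection{Related work}
Multilevel methods with Taylor models of any order were studied for nonconvex problems in \cite{CGRV}, and an accelerated first-order multilevel method appears in \cite{HPZ}. Zozoulenko et al.\ \cite{ZFCG} prove an $\Op(k^{-2})$ rate for restricted Newton steps, assuming that each step contracts the residual of the Newton system. Coarse corrections need not do so. Doikov \cite{Doi} obtains $\Op(k^{-3})$ with one full-space solve per iteration.

Optimal methods with inexact Hessians are given in \cite{Aga,CLLLZ}. Their bounds depend on the error of the Hessian approximation in operator norm. For a reduced Hessian padded with zeros, this error can be of order $(\norm{\nabla^2f}H_j)^{1/2}$, whereas Theorem~\ref{thm:levels} involves $H_j$ alone.

Several of our tools are borrowed. The outer loop of Algorithm~\ref{alg:acc} is the damped Monteiro--Svaiter scheme of Carmon et al.\ \cite{CHJJS}. The relative residual test, the doubling of the regularization, and the idea of pairing its increases with its decreases also come from that paper. A smoothing step between two coarse corrections is the pattern of balancing preconditioners \cite{Man}. The two-case argument in Section~\ref{sec:mlrn} follows \cite{Mis,TV}, with a truncated gradient norm in place of the weighted measure of \cite{TV}.

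\subsection{Main assumptions and notation}
Throughout, $f:\R^n\to\R$ is convex, twice continuously differentiable, and has a minimizer $x^*$. We write $f^*=f(x^*)$ and $D_0=\norm{x_0-x^*}$, and use Euclidean and spectral norms.

\begin{assumption}\label{ass:L}
The Hessian $\nabla^2f$ is Lipschitz continuous on $\R^n$ with constant $L>0$.
\end{assumption}

By \cite[Lemma~1]{NP}, for all $x,s\in\R^n$,
\begin{equation}\label{eq:taylor}
\begin{gathered}
 \norm{\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s}\le\tfrac L2\norm s^2,\\
 f(x+s)\le f(x)+\ip{\nabla f(x)}s+\tfrac12\ip{\nabla^2f(x)s}s+\tfrac L6\norm s^3 .
\end{gathered}
\end{equation}

\begin{assumption}\label{ass:R}
The matrices $R_i\in\R^{n_i\times n}$, $i\in\J=\{1,\dots,\ell\}$, have full row rank, and $n_1<\dots<n_\ell<n$. With $\omega_i=\norm{R_i}$, we have $0<\sigma<\min\{1,\omega_1,\dots,\omega_\ell\}$.
\end{assumption}

Put $\zeta=\max_{i\in\J}\omega_i$. The fine level has index $\ell+1$, with $R_{\ell+1}=I$ and $\omega_{\ell+1}=1$. Let $\V_i=\operatorname{range}(R_i^\top)$, and let $Q_i$ be the orthogonal projector onto $\V_i$. We denote by $i^*(g)$ the least $i\in\J$ that satisfies \eqref{eq:elig}, and set $i^*(g)=\ell+1$ if there is none. The operators are \emph{row-nested} \cite[Definition~3.4]{TV} if each $R_i$, $i\in\J$, consists of the first $n_i$ rows of $R_\ell$. In that case $\V_i\subset\V_j$ and $\norm{R_ig}\le\norm{R_jg}$ for $i\le j\le\ell$.

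The last assumption is used only for the original method.

\begin{assumption}\label{ass:D}
The set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded. The numbers $H$ and $D$ are upper bounds for $\norm{\nabla^2f(x)}$ and $\norm{x-x^*}$ on $\mathcal L$.
\end{assumption}

\noindent\textbf{Organization.}
Section~\ref{sec:mlrn} gives sharp bounds for the method of \cite{TV}. Section~\ref{sec:acc}, which can be read independently, presents the accelerated method, its rate, and the levels it uses. Section~\ref{sec:concl} lists open questions, and Appendix~\ref{app} proves the lower bounds.

\section{The multilevel Newton method with gradient regularization}\label{sec:mlrn}

Algorithm~\ref{alg:mlrn} is the method of \cite{TV}. We have divided each $R_i$ by its norm inside the update, which does not change the iterates. In this section $\varepsilon>0$, and we write $\nabla f_k=\nabla f(x_k)$, $\Delta_k=f(x_k)-f^*$, and $\delta_k=\Delta_k-\Delta_{k+1}$.

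\begin{algorithm}[ht]
\caption{MultiLevel Regularized Newton (MLRN) \cite{TV}}\label{alg:mlrn}
\begin{algorithmic}
\FOR{$k=0,1,\dots$, as long as $\nabla f_k\ne0$,}
\STATE $i_k=i^*(\nabla f_k)$,\quad $\bar R_k=R_{i_k}/\omega_{i_k}$,\quad $h_k=\norm{\bar R_k\nabla f_k}$,\quad $\alpha_k=\sqrt{Lh_k/2}$.
\STATE $d_k=-\bigl(\bar R_k\nabla^2f(x_k)\bar R_k^\top+\alpha_kI\bigr)^{-1}\bar R_k\nabla f_k$,\quad $x_{k+1}=x_k+\bar R_k^\top d_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following one-step estimates are essentially those of \cite{Mis,TP}.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:L}--\ref{ass:D}, every iteration $m$ of Algorithm~\ref{alg:mlrn} satisfies
\[
 \norm{\bar R_m\nabla f_{m+1}}\le2h_m,\qquad
 \delta_m\ge\frac{\norm{\bar R_m\nabla f_{m+1}}^2}{6\alpha_m},\qquad
 \delta_m\ge\frac{h_m^2}{2(H+\alpha_m)} .
\]
\end{lemma}

\begin{proof}
We drop the index $m$ and put $G=\bar R\nabla^2f(x_m)\bar R^\top\succeq0$. We have $\norm{\bar R^\top d}\le\norm d\le h/\alpha=2\alpha/L$. Hence \eqref{eq:taylor} gives
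\[
 \norm{\bar R\nabla f_{m+1}}\le\alpha\norm d+\tfrac L2\norm d^2\le2\alpha\norm d\le2h,
 \qquad \delta\ge\tfrac12\ip{Gd}d+\tfrac23\alpha\norm d^2 .
\]
The first two claims follow. In particular, the iterates stay in $\mathcal L$, so $\norm G\le H$ and $\delta\ge\frac12\ip{(G+\alpha I)d}d\ge h^2/(2(H+\alpha))$.
\end{proof}

\subsection{Convergence analysis}
Fix $p\in\{1/5,1\}$ and define
\[
 \kappa=\frac\sigma\zeta<1,\qquad \eta=\frac{\varepsilon}{4\zeta},\qquad
 K=\max\Bigl\{1,\frac{H^2}{\kappa L\eta}\Bigr\},\qquad
 C=\frac19\Bigl(\frac{\kappa^3}{K^pLD^3}\Bigr)^{1/2}.
\]
By \eqref{eq:elig}, $h_m\ge\kappa\norm{\nabla f_m}$ for all $m$, and iteration $m$ is fine whenever $\norm{\nabla f_m}<4\eta$. Let
\[
 \I=\{m:\delta_m\ge C\Delta_{m+1}^{3/2}\}.
\]
We call iteration $m$ \emph{closing} if $\norm{\bar R_m\nabla f_{m+1}}\ge\kappa\norm{\nabla f_{m+1}}$. Every fine iteration is closing.

\begin{lemma}\label{lem:good}
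Under Assumptions~\ref{ass:L}--\ref{ass:D}, we have $m\in\I$ in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $m$ is closing and $\norm{\nabla f_{m+1}}\ge\eta$;
\item $m$ is fine and $\norm{\nabla f_{m+1}}\ge\norm{\nabla f_m}/4$;
\item $m$ is coarse and $p=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity and monotonicity of the function values, $\norm{\nabla f_m}$ and $\norm{\nabla f_{m+1}}$ are both at least $\Delta_{m+1}/D$. So it suffices to bound $\delta_m$ from below in terms of either norm.

(a) Let $w=\kappa\norm{\nabla f_{m+1}}$, so that $H\le\sqrt{KLw}$. Since $h_m=2\alpha_m^2/L$, Lemma~\ref{lem:step} gives
\[
 \delta_m\ge\max\Bigl\{\frac{w^2}{6\alpha_m},\ \frac{2\alpha_m^4}{L^2(H+\alpha_m)}\Bigr\}.
\]
The first term decreases in $\alpha_m$ and the second increases. The maximum is therefore at least the smaller of their values at $\bar\alpha=K^{1/10}\sqrt{Lw}$. As $H+\bar\alpha\le2\sqrt{KLw}$, both values are at least $w^{3/2}/(6K^{1/10}\sqrt L)$.

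(b) Here $\alpha_m\le(2L\norm{\nabla f_{m+1}})^{1/2}$, so $\delta_m\ge\norm{\nabla f_{m+1}}^{3/2}/(6\sqrt{2L})$.

(c) Here $h_m\ge\kappa\eta$, so $H+\alpha_m\le2\sqrt{KLh_m}$ and $\delta_m\ge(\kappa\norm{\nabla f_m})^{3/2}/(4\sqrt{KL})$.
\end{proof}

\begin{theorem}\label{thm:mlrn}
Suppose that Assumptions~\ref{ass:L}--\ref{ass:D} hold. For arbitrary operators let $(p,N)=(1,k)$. For row-nested operators one may also take $(p,N)=(1/5,\lfloor k/(\ell+1)\rfloor)$. If $N\ge1$, then Algorithm~\ref{alg:mlrn} satisfies
\[
 f(x_k)-f^*\le\max\Bigl\{2^{-N/2}D\norm{\nabla f_0},\ \frac{216^2\,K^pLD^3}{\kappa^3N^2}\Bigr\}.
\]
\end{theorem}

\begin{proof}
We may assume $\Delta_k>0$. We first show that at least $N$ of the indices $m<k$ are closing or belong to $\I$. For $p=1$ this follows from Lemma~\ref{lem:good}(c). For row-nested operators, $i_{m+1}\le i_m\le\ell$ implies
\[
 \norm{R_{i_m}\nabla f_{m+1}}\ge\norm{R_{i_{m+1}}\nabla f_{m+1}}\ge\sigma\norm{\nabla f_{m+1}},
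\]
so $m$ is closing. Thus a non-closing iteration has $i_m\le\ell$ and $i_{m+1}>i_m$, and any $\ell+1$ consecutive iterations include a closing one.

Let $\tau$ be the number of indices $m<k$ in $\I$.

\textbf{Case I:} $\tau\le N/2$. Define $V_m=\min\{\norm{\nabla f_m},4\eta\}$. If $V_m<4\eta$, then $m$ is fine. Hence $V_{m+1}\le2V_m$ for every $m$ by Lemma~\ref{lem:step}, and $V_{m+1}\le4\eta=V_m$ for non-closing $m$. For closing $m\notin\I$ we have $V_{m+1}\le V_m/4$. This follows from Lemma~\ref{lem:good}(a) if $V_m=4\eta$, and from Lemma~\ref{lem:good}(b) otherwise. There are at least $N/2$ such indices, so
\[
 V_k\le2^{\tau}4^{-N/2}V_0\le2^{-N/2}V_0<4\eta .
\]
Therefore $V_k=\norm{\nabla f_k}$ and $\Delta_k\le DV_k\le2^{-N/2}D\norm{\nabla f_0}$.

\textbf{Case II:} $\tau>N/2$. If at least half of these $\tau$ indices satisfy $\Delta_{m+1}\le\Delta_m/4$, then $\Delta_k\le2^{-\tau}\Delta_0\le2^{-N/2}D\norm{\nabla f_0}$. Otherwise more than $N/4$ of them satisfy $\Delta_m<4\Delta_{m+1}$, and for each of those
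\[
 \Delta_{m+1}^{-1/2}-\Delta_m^{-1/2}
 =\frac{\delta_m}{\sqrt{\Delta_m\Delta_{m+1}}\,(\sqrt{\Delta_m}+\sqrt{\Delta_{m+1}})}\ge\frac C6 .
\]
Summing gives $\Delta_k^{-1/2}\ge CN/24$, which is the second bound.
\end{proof}

For comparison, the constant in the proof of \cite[Theorem~3.8]{TV} contains a factor $\rho^{-4}$, where $\rho<(1+H\sqrt{2\zeta/(L\varepsilon)})^{-\ell}$. Theorem~\ref{thm:mlrn} replaces it by $K^{1/5}$, whose exponent does not depend on $\ell$.

\subsection{Sharpness of the bounds}
The remaining dependence on $\varepsilon$, $H$, and $\ell$ belongs to the algorithm itself.

\begin{proposition}\label{prop:sharp}
Fix $\ell\ge1$, $\sigma\in(0,1)$, and $H,L,D>0$. In each of the following settings, for all sufficiently large $k$, there are a tolerance $\varepsilon=\varepsilon_k$ with $\varepsilon_k\to0$, coordinate restriction operators, a strongly convex quadratic $f$, and a point $x_0$ such that Assumptions~\ref{ass:L}--\ref{ass:D} hold and Algorithm~\ref{alg:mlrn} satisfies the stated bound.
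\begin{enumerate}[label=(\alph*)]
\item With $\ell$ row-nested operators,
$\displaystyle \Delta_k\ge10^{-5}(\ell+1)^2\Bigl(\frac{H^2}{L\varepsilon}\Bigr)^{1/5}\frac{LD^3}{k^2}$.
\item With two operators that are not nested,
$\displaystyle \Delta_k\ge10^{-5}\,\frac{H^2}{L\varepsilon}\,\frac{LD^3}{k^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In example (a), a coarse correction inflates the gradient, and the next fine step is then regularized far too strongly. A bound that is free of $\varepsilon$ and $H$ therefore requires a different method.

\section{The accelerated multilevel Newton method}\label{sec:acc}

From now on $\varepsilon=0$ is allowed. The method keeps a stack $\mathcal S$ of levels and works in the space $\W=\sum_{i\in\mathcal S}\V_i$. Given a point $y$ and a shift $\lambda>0$, let
\[
 r(d)=\nabla f(y)+(\nabla^2f(y)+\lambda I)d
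\]
be the gradient of the regularized quadratic model. Let the columns of $P$ form a basis of $\W$, and put
\[
 M=P\bigl(P^\top\nabla^2f(y)P+\lambda P^\top P\bigr)^{-1}P^\top,
\]
with $M=0$ for the empty stack. The \emph{multilevel step} $d$ consists of a coarse correction, a smoothing step, and a second coarse correction:
\begin{equation}\label{eq:step}
 d'=-Mr(0),\qquad d''=d'-\lambda^{-1}r(d'),\qquad d=d''-Mr(d'').
\end{equation}
Since $P^\top(\nabla^2f(y)+\lambda I)M=P^\top$, we have
\begin{equation}\label{eq:orth}
 r(d')\perp\W,\qquad r(d)\perp\W .
\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated MultiLevel Regularized Newton (AMLRN)}\label{alg:acc}
\begin{algorithmic}
\REQUIRE $x_0$, the operators $R_i$, $\sigma$, $\varepsilon\ge0$, and $\theta>0$.
\STATE $v_0=x_0$,\quad $A_0=0$,\quad $\mu_0=\theta$,\quad $\mathcal S$ empty.
\FOR{$t=0,1,\dots$}
\STATE Let $b_t>0$ solve $\mu_tb_t^2=A_t+b_t$.
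\STATE $B_t=A_t+b_t$,\quad $y_t=(A_tx_t+b_tv_t)/B_t$,\quad $\lambda=\mu_t$.
\REPEAT
\STATE Compute $d$ from \eqref{eq:step} with $y=y_t$.
\IF{$\norm{r(d)}>\lambda\norm d/4$}
\STATE push $i^*(r(d))$ onto $\mathcal S$
\ELSIF{$\norm{\nabla f(y_t+d)+\lambda d}>\lambda\norm d/2$}
\STATE double $\lambda$
\ELSE
\STATE accept $d$
\ENDIF
\UNTIL{$d$ is accepted}
\STATE $d_t=d$,\quad $\lambda_t=\lambda$,\quad $\gamma_t=\mu_t/\lambda_t$,\quad $z_t=y_t+d_t$,\quad $A_{t+1}=A_t+\gamma_tb_t$.
\STATE $x_{t+1}=\bigl((1-\gamma_t)A_tx_t+\gamma_tB_tz_t\bigr)/A_{t+1}$,\quad $v_{t+1}=v_t-\gamma_tb_t\nabla f(z_t)$.
\STATE $\mu_{t+1}=\lambda_t/2$ if $\lambda_t/2\ge\theta(t+2)^{-3/2}$, and $\mu_{t+1}=\lambda_t$ otherwise.
\STATE Remove the top entry of $\mathcal S$, if there is one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is stated in Algorithm~\ref{alg:acc}. A pass through the outer loop is a \emph{cycle}. Every evaluation of \eqref{eq:step}, whether accepted or not, counts as an \emph{iteration}. An iteration needs at most one factorization of order $\dim\W$, three Hessian-vector products, and two gradients. The output after $k$ iterations is $\bar x_k=x_T$, where $T$ is the number of cycles completed by then.

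Let $m_t$ be the number of doublings in cycle $t$, so that $\gamma_t=2^{-m_t}$. The definitions give
\begin{equation}\label{eq:basic}
 b_t=\sqrt{B_t/\mu_t},\qquad \mu_tB_t\ge\mu_tb_t\ge1,\qquad A_{t+1}\le B_t,\qquad \mu_t\ge\theta(t+1)^{-3/2}.
\end{equation}

\begin{lemma}\label{lem:cycle}
Suppose that Assumptions~\ref{ass:L} and~\ref{ass:R} hold. Then the entries of $\mathcal S$ are distinct, every cycle terminates, and $m_t\ge1$ implies $\norm{d_t}\ge3\lambda_t/(40L)$.
\end{lemma}

\begin{proof}
When level $i$ is pushed, $r(d)\ne0$, and so $R_ir(d)\ne0$ by the definition of $i^*$. By \eqref{eq:orth}, $\V_i\not\subset\W$. Hence $i\notin\mathcal S$, and a cycle contains at most $\ell+1$ pushes.

Let $e(\lambda)=-(\nabla^2f(y_t)+\lambda I)^{-1}\nabla f(y_t)$. In an iteration without a push, $\norm{d-e(\lambda)}\le\norm{r(d)}/\lambda\le\norm d/4$, so
\[
 \tfrac34\norm d\le\norm{e(\lambda)}\le\tfrac54\norm d .
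\]
If $\lambda$ is doubled, then \eqref{eq:taylor} gives $\frac\lambda2\norm d<\frac\lambda4\norm d+\frac L2\norm d^2$. Thus $\norm d>\lambda/(2L)$ and $\norm{e(\lambda)}>3\lambda/(8L)$. Since $\norm{e(\lambda)}\le\norm{\nabla f(y_t)}/\lambda$, this can happen only finitely often in a cycle.

If $m_t\ge1$, the last doubling occurred at $\lambda_t/2$. Diagonalizing the Hessian shows that $\norm{e(\lambda_t)}\ge\frac12\norm{e(\lambda_t/2)}$. Therefore $\norm{d_t}\ge\frac45\cdot\frac12\cdot\frac{3\lambda_t}{16L}$.
\end{proof}

For row-nested operators, the relation $\V_i\not\subset\W$ shows that the stack is increasing. Each iteration then works on a single level, the one on top.

\subsection{Convergence analysis}
The next lemma is the potential argument of \cite{CHJJS,MS}.

\begin{lemma}\label{lem:pot}
Under Assumptions~\ref{ass:L} and~\ref{ass:R}, for every $T\ge0$,
\begin{equation}\label{eq:pot}
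 A_T\bigl(f(x_T)-f^*\bigr)+\tfrac12\norm{v_T-x^*}^2+\tfrac38\sum_{t<T}\mu_tB_t\norm{d_t}^2\le\tfrac12D_0^2 .
\end{equation}
Moreover, $\norm{y_t-x^*}\le3D_0$ for all $t$.
\end{lemma}

\begin{proof}
Write $g=\nabla f(z_t)$ and $\Delta_t=f(x_t)-f^*$. Since $A_{t+1}=(1-\gamma_t)A_t+\gamma_tB_t$, convexity gives
\begin{align*}
 A_{t+1}\Delta_{t+1}-A_t\Delta_t
 &\le\gamma_t\bigl[A_t(f(z_t)-f(x_t))+b_t(f(z_t)-f^*)\bigr]\\
 &\le\gamma_t\ip g{B_td_t+b_t(v_t-x^*)} .
\end{align*}
Because $\gamma_t^2b_t^2=\gamma_tB_t/\lambda_t$, we also have
\[
 \tfrac12\norm{v_{t+1}-x^*}^2-\tfrac12\norm{v_t-x^*}^2=-\gamma_tb_t\ip g{v_t-x^*}+\frac{\gamma_tB_t}{2\lambda_t}\norm g^2 .
\]
The two right-hand sides add up to
\[
 \frac{\gamma_tB_t}{2\lambda_t}\bigl(\norm{g+\lambda_td_t}^2-\lambda_t^2\norm{d_t}^2\bigr)\le-\tfrac38\mu_tB_t\norm{d_t}^2,
\]
where we used the acceptance test. Summing over $t$ proves \eqref{eq:pot}.

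Next, $A_{t+1}x_{t+1}=A_tx_t+\gamma_tb_t(v_t+\sqrt{\mu_tB_t}\,d_t)$. By \eqref{eq:pot}, the point in parentheses is within $(1+\sqrt{4/3})D_0\le3D_0$ of $x^*$. By induction so is every $x_t$, and hence every $y_t$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:L} and~\ref{ass:R} hold, and let
\[
 \Lambda=\max\{\theta,16LD_0\},\qquad k_0=\ell+6+4\log_2(\Lambda/\theta).
\]
Then, for every $k>k_0$, Algorithm~\ref{alg:acc} satisfies
\[
 f(\bar x_k)-f^*\le\frac{\Lambda D_0^2}{2}\Bigl(\frac{40}{k-k_0}\Bigr)^{7/2}.
\]
In particular, for $\theta\le16LD_0$ the right-hand side equals $8LD_0^3\,(40/(k-k_0))^{7/2}$.
\end{theorem}

\begin{proof}
Let $T$ be the number of cycles completed within $k$ iterations, and put
\[
 S=\sum_{t=0}^Tm_t,\qquad X=(\Lambda A_T)^{2/7},\qquad J=\log_2(\Lambda/\theta).
\]
These $k$ iterations consist of $T$ acceptances, at most $S$ doublings, and some pushes. At most $T$ entries have been removed from the stack, and its height is at most $\ell+1$. So there are at most $T+\ell+1$ pushes, and
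\begin{equation}\label{eq:k}
 k\le2T+S+\ell+1 .
\end{equation}
We now bound $S$ and $T$ in terms of $X$.

\textbf{Step 1: the cost and gain of a cycle.}
Let $E_t=\mu_tB_t\lambda_t^2=4^{m_t}\mu_t^3B_t$. Lemmas~\ref{lem:cycle} and~\ref{lem:pot} give
\begin{equation}\label{eq:E}
 \sum_{t:\,m_t\ge1}E_t\le\Bigl(\frac{40L}3\Bigr)^2\cdot\frac43D_0^2\le\Lambda^2 .
\end{equation}
In particular, $\lambda_t\le\Lambda$ whenever $m_t\ge1$, by \eqref{eq:basic}. Concavity of the cube root and \eqref{eq:basic} also give
\begin{equation}\label{eq:G}
 G_s\coloneqq A_{s+1}^{1/3}-A_s^{1/3}\ge\frac{\gamma_sb_s}{3A_{s+1}^{2/3}}\ge\frac{2^{-m_s}}3\,(\mu_s^3A_{s+1})^{-1/6}.
\end{equation}
Call cycle $t$ \emph{stalled} if $\mu_{t+1}=\lambda_t$. If $m_t\ge1$, then $\lambda_t/2\ge\mu_t\ge\theta(t+2)^{-3/2}$, so stalled cycles have $m_t=0$. The integer $\log_2(\mu_t/\theta)$ is therefore unchanged by a stalled cycle, and it changes by $m_t-1$ in any other cycle.

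\textbf{Step 2: the number of doublings.}
Call $t\le T$ a \emph{record} if $m_t\ge2$ and $\mu_t=\max_{s\le t}\mu_s$. A record multiplies this running maximum by $2^{m_t-1}\ge2^{m_t/2}$. The maximum starts at $\theta$ and never exceeds $\Lambda$. Hence records contribute at most $2J$ to $S$.

Let $\mathcal M$ consist of the indices $t<T$ with $m_t=1$ and the non-records $t\le T$ with $m_t\ge2$. We assign to each $t\in\mathcal M$ a cycle $s(t)<T$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $m_t=1$, let $s(t)=t$.
\item If $m_t\ge2$, let $s=s(t)$ be the last index before $t$ with $\mu_s>\mu_t$. Then $\mu_{s+1}\le\mu_t$. Since $\log_2(\mu_s/\theta)$ is an integer that drops by at most one in a cycle, $\mu_s=2\mu_t$ and $m_s=0$.
\end{enumerate}
This map is injective. The two types are told apart by $m_{s(t)}$. If $t<t'$ were of type (b) with $s(t)=s(t')$, then $\mu_{t'}=\mu_t<\mu_{t+1}$, which would force $s(t')\ge t+1>s(t)$.

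For both types $A_{s(t)+1}\le B_t$, so \eqref{eq:G} yields $G_{s(t)}\ge\frac16(\mu_t^3B_t)^{-1/6}$. Equivalently, $4^{m_t}\le(6G_{s(t)})^6E_t$. The inequality $e^x\ge ex$ gives $m\le2\cdot4^{m/7}$. By H\"older's inequality, injectivity, and \eqref{eq:E},
\[
 \sum_{t\in\mathcal M}m_t\le2\cdot6^{6/7}\Bigl(\sum_{s<T}G_s\Bigr)^{6/7}\Bigl(\sum_{t\in\mathcal M}E_t\Bigr)^{1/7}\le10A_T^{2/7}\Lambda^{2/7}.
\]
Allowing for the possibility that $m_T=1$, we obtain
\begin{equation}\label{eq:S}
 S\le10X+2J+1 .
\end{equation}

\textbf{Step 3: the number of cycles.}
Let $Z$ be the number of stalled cycles $t<T$. In such a cycle $A_{t+1}=B_t$ and $\mu_t<2\theta(t+2)^{-3/2}$, so
\[
 \sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac{b_t}{2\sqrt{B_t}}=\frac1{2\sqrt{\mu_t}}\ge\frac{(t+2)^{3/4}}{\sqrt{8\theta}} .
\]
Summing gives $\sqrt{8\theta A_T}\ge\sum_{j=1}^Zj^{3/4}\ge\frac47Z^{7/4}$, and hence $Z\le3X$.

For $T\ge1$, \eqref{eq:basic} gives $A_T\ge\gamma_{T-1}b_{T-1}\ge1/\lambda_{T-1}\ge1/(2\mu_T)$. Consequently,
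\[
 \log_2(\theta/\mu_T)\le1-J+\tfrac72\log_2X\le1-J+2X .
\]
By Step~1, $\log_2(\mu_T/\theta)=\sum_{t<T}m_t-(T-Z)$. Together with \eqref{eq:S}, this shows that
\begin{equation}\label{eq:T}
 T\le S+Z+1-J+2X\le15X+J+2 .
\end{equation}
The final bound also holds for $T=0$.

Inserting \eqref{eq:S} and \eqref{eq:T} into \eqref{eq:k} gives $k\le40X+k_0$. For $k>k_0$ we thus have $\Lambda A_T\ge((k-k_0)/40)^{7/2}$, and \eqref{eq:pot} completes the proof.
\end{proof}

The hierarchy enters Theorem~\ref{thm:main} only through the additive term $\ell$ in $k_0$. The method does not need to know $L$, and a value of $\theta$ that is too small costs only logarithmically many iterations.

The rate is optimal. By \cite[Theorem~2]{ASS}, in sufficiently high dimension every deterministic method needs $\Omega((LD_0^3/\delta)^{2/7})$ evaluations of $(f,\nabla f,\nabla^2f)$ to reach accuracy $\delta$ on some convex function satisfying Assumption~\ref{ass:L}. Two such evaluations suffice to simulate an iteration of Algorithm~\ref{alg:acc}.

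\subsection{Level refinement with row-nested restriction operators}
It remains to show that the method stays on coarse levels when they suffice. For $j\in\J$, define the curvature left unresolved by level $j$ as
\[
 H_j=\max_{\norm{x-x^*}\le3D_0}\norm{(I-Q_j)\nabla^2f(x)(I-Q_j)} .
\]
The curvature inside $\V_j$ is not restricted. The next lemma says that, when $H_j$ is small relative to $\lambda$, a residual large enough to cause a push lies mostly in $\V_j$.

\begin{lemma}\label{lem:detect}
Suppose that Assumptions~\ref{ass:L} and~\ref{ass:R} hold. In an iteration of Algorithm~\ref{alg:acc} with $\W\subset\V_j$ and $\norm{r(d)}>\lambda\norm d/4$,
\[
 \norm{(I-Q_j)r(d)}^2\le\frac{4H_j}\lambda\norm{r(d)}^2 .
\]
\end{lemma}

\begin{proof}
Put $G=\nabla^2f(y_t)$, $r=r(d)$, $p=d''-d'$, $q=d-d''$, and $w=p+q$. Then $d',q\in\W$, and $p=-r(d')/\lambda\perp\W$ by \eqref{eq:orth}. Thus $p$ is the component of $d$ orthogonal to $\W$, and $\norm p\le\norm d$. Moreover,
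\[
 r=r(d')+(G+\lambda I)w=Gw+\lambda q .
\]
Both $r$ and $p$ are orthogonal to $q$. Hence $\ip rp=\ip rw=\ip{Gw}w+\lambda\norm q^2$, which gives
\[
 \ip{Gw}w\le\norm r\,\norm d\le4\norm r^2/\lambda .
\]
Since $q\in\V_j$, we have $(I-Q_j)r=(I-Q_j)G^{1/2}G^{1/2}w$. Finally, $\norm{(I-Q_j)G^{1/2}}^2\le H_j$ because $\norm{y_t-x^*}\le3D_0$ by Lemma~\ref{lem:pot}.
\end{proof}

\begin{theorem}\label{thm:levels}
Suppose that Assumptions~\ref{ass:L} and~\ref{ass:R} hold, that the operators are row-nested with orthonormal rows, and that $\varepsilon=0$. If $j\in\J$ and
\[
 4H_j\,k^{3/2}\le(1-\sigma^2)\,\theta ,
\]
then the first $k$ iterations of Algorithm~\ref{alg:acc} use no level finer than $j$. In particular, they solve only linear systems of order at most $n_j$.
\end{theorem}

\begin{proof}
These iterations belong to cycles $t\le k-1$. By \eqref{eq:basic}, they have $\lambda\ge\theta k^{-3/2}\ge4H_j/(1-\sigma^2)$. The stack is initially empty. Suppose that all its entries are at most $j$, so that $\W\subset\V_j$, and that a push occurs. By Lemma~\ref{lem:detect},
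\[
 \norm{R_jr(d)}^2=\norm{Q_jr(d)}^2\ge\Bigl(1-\frac{4H_j}\lambda\Bigr)\norm{r(d)}^2\ge\sigma^2\norm{r(d)}^2 .
\]
So level $j$ is eligible, and the level pushed is at most $j$. The claim follows by induction.
\end{proof}

Theorem~\ref{thm:levels} covers the nested coordinate restrictions used in the experiments of \cite{TV}. Algorithm~\ref{alg:mlrn} has no such property. For $f(x)=\frac h2\norm x^2$ and $x_0\perp\V_\ell$, all of its iterations are fine, however small $H_j=h$ is.

The next result shows that level $j$ cannot be kept for much longer than Theorem~\ref{thm:levels} keeps it.

\begin{proposition}\label{prop:levels}
There is an absolute constant $c>0$ with the following property. Let $j\in\J$, $h,\bar D>0$, and $1\le k\le c(n-n_j)$. Consider a deterministic method that may evaluate $R_j\nabla^2f(\cdot)R_j^\top$ freely, and that otherwise uses at most five function values, gradients, or Hessian-vector products per iteration. Then there is a convex quadratic with $H_j\le h$ and $D_0\le\bar D$ on which its error after $k$ iterations is at least $ch\bar D^2/k^2$.
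\end{proposition}

\begin{proof}
See Appendix~\ref{app:levels}.
\end{proof}

To compare the two results, fix $\sigma$ and take $\theta=16LD_0$. By Theorem~\ref{thm:main}, the error is at most $C_1LD_0^3k^{-7/2}$ for $k\ge2\ell+12$, with an absolute constant $C_1$. By Theorem~\ref{thm:levels}, no level finer than $j$ is used while
\[
 k\le\bigl(4(1-\sigma^2)LD_0/H_j\bigr)^{2/3}.
\]
By Proposition~\ref{prop:levels}, in high dimension no method confined to level $j$ can offer the same guarantee once $k>(C_1LD_0/(cH_j))^{2/3}$. The two thresholds agree up to a constant factor, for every $j$.

\begin{remark}
Suppose that $H_j\le\bar Hn_j^{-a}$ for some $\bar H,a>0$, and that the dimension at most doubles from each level to the next, including the fine one. Then, by Theorem~\ref{thm:levels}, all systems in the first $k$ iterations have order at most
\[
 \max\Bigl\{n_1,\ 2\Bigl(\frac{4\bar Hk^{3/2}}{(1-\sigma^2)\theta}\Bigr)^{1/a}\Bigr\},
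\]
regardless of $n$.
\end{remark}

\section{Conclusions}\label{sec:concl}
A multilevel Newton method can attain the optimal second-order rate with a leading constant that is independent of the hierarchy. With row-nested operators that have orthonormal rows, it can also delay each refinement as long as the worst case allows, up to a constant factor. The unaccelerated method of \cite{TV} does not need row-nestedness for its $\Op(k^{-2})$ bound, but row-nestedness lowers the sharp dependence on the tolerance from $\varepsilon^{-1}$ to $\varepsilon^{-1/5}$.

We have not optimized the numerical constants or tested Algorithm~\ref{alg:acc} in computations. We also leave open the sharp dependence of Theorem~\ref{thm:mlrn} on $\sigma$, and the question of total arithmetic cost when factorizations may be reused across cycles.

\appendix
\section{Proofs of the lower bounds}\label{app}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
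Multiplying $f$, $H$, $L$, and $\varepsilon$ by a common factor does not change the iterates, so we may take $H=5$. A quadratic satisfies Assumption~\ref{ass:L} for every $L>0$. Below, $g$ is the current gradient, subscripts on vectors denote coordinates, and $e_i$ is the $i$th unit vector. The $\Op$- and $o$-terms refer to $k\to\infty$ with $\ell,\sigma,L,D$ fixed. They are uniform over all states that satisfy the induction hypotheses. On a quadratic, a coarse step $d$ with shift $\alpha$ turns the reduced gradient into $-\alpha d$.

\begin{proof}[Proof of (a)]
Let $n=\ell+1$, $N=\lceil k/n\rceil$, and
\[
 s=\Bigl(\frac{LD}{6N}\Bigr)^{1/3},\qquad \gamma=\frac{s^5}L,\qquad \varepsilon=\frac\gamma4,\qquad \tau=\frac{\sqrt{1-\sigma^2}}2 .
\]
Put $\bar u=(1,\tau,\dots,\tau^{\ell-1})$ and $u=(\bar u,s)\in\R^n$. For large $k$ we have $s\le u_\ell$ and $\norm u^2<1/(1-\tau^2)\le4/3$. Define a symmetric tridiagonal matrix $G$ and the objective by
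\[
 x^\top Gx=\sum_{i=1}^{\ell}\Bigl(\frac{u_{i+1}}{u_i}x_i-x_{i+1}\Bigr)^2,\qquad
 f(x)=\tfrac12x^\top(G+\nu I)x,\qquad \nu=\frac\gamma{D\norm u}.
\]
Let $R_i$ select the first $i$ coordinates, and start at $Du/\norm u$. Since $Gu=0$ and $\norm G\le4$, Assumption~\ref{ass:D} holds for large $k$.

Let $G_i$ be the leading $i\times i$ block of $G$. We use three facts.
\begin{enumerate}[label=(F\arabic*)]
\item For $i<\ell$, $G_i$ is positive definite and independent of $s$.
\item If $0\le\beta=o(s^2)$, then $s^2(G_\ell+\beta I)^{-1}\to\bar u\bar u^\top$. Indeed, $G_\ell$ is the sum of $(s/u_\ell)^2e_\ell e_\ell^\top$ and a fixed positive semidefinite matrix whose kernel is spanned by $\bar u$. By first-order perturbation of a simple eigenvalue, the least eigenvalue of $G_\ell$ is $(1+o(1))s^2/\norm{\bar u}^2$, and its eigenvector tends to $\bar u/\norm{\bar u}$. The other eigenvalues stay away from zero.
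\item The eigenvalues of $G$ on $u^\perp$ stay away from zero, since $G$ still has rank $\ell$ at $s=0$.
\end{enumerate}

We group the iterations into rounds of length $n$. The induction hypothesis is that a round starts with
\begin{equation}\label{eq:state}
 a\coloneqq u^\top g\in[\gamma/2,\gamma],\qquad \bigl\lVert g-au/\norm u^2\bigr\rVert\le\sqrt s\,\gamma .
\end{equation}
Initially $g=\gamma u/\norm u^2$. Note that a displacement $w$ changes $u^\top g$ by exactly $\nu u^\top w$.

\emph{Levels $1,\dots,\ell$.} We claim that, before step $i\le\ell$ of the round,
\begin{equation}\label{eq:front}
 g=\frac a{\norm u^2}u^{(i)}+o(\gamma),\qquad
 u^{(i)}=\Bigl(0,\dots,0,\frac{u_1^2+\dots+u_i^2}{u_i},u_{i+1},\dots,u_n\Bigr).
\end{equation}
For $i=1$ this follows from \eqref{eq:state}. Assume it for some $i$. Lower levels have reduced gradients of size $o(\gamma)<\varepsilon$ and are not eligible. The $i$th entry of $u^{(i)}$ is at least $1$, and the later entries have squared norm at most $\norm u^2-1$. Hence
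\[
 \norm{R_ig}\ge\tfrac38\gamma-o(\gamma)>\varepsilon,\qquad
 \norm{R_ig}^2/\norm g^2\ge1-\tau^2-o(1)>\sigma^2 .
\]
So level $i$ is selected, with shift $\alpha=\Op(s^{5/2})$.

If $i<\ell$, then $d=\Op(\gamma)$ by (F1). The first $i$ entries of the gradient become $-\alpha d=o(\gamma)$, and the entries beyond $i+1$ do not change. The value $u^\top g$ changes by $\Op(\nu\gamma)$. Since $u^\top u^{(i+1)}=\norm u^2$ and $u_{i+1}=\tau^i$ is fixed, this determines entry $i+1$ and proves \eqref{eq:front} for $i+1$.

If $i=\ell$, then (F2) with $\beta=\nu+\alpha$ gives $d=-s^{-2}(a\bar u+o(\gamma))$. Thus $u^\top g$ decreases by $\nu s^{-2}(a\norm{\bar u}^2+o(\gamma))$, which is $o(\gamma)$. The first $\ell$ entries become $-\alpha d=\Op(\sqrt s\,\gamma)$. The last entry must then be $(a+o(\gamma))/s$.

\emph{The fine level.} No coarse level is now eligible. The fine step has shift
\[
 \alpha=\sqrt{L\norm g/2}=s^2\bigl(\sqrt{a/(2\gamma)}+o(1)\bigr)
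\]
and replaces $g$ by $\alpha(G+(\nu+\alpha)I)^{-1}g$. By (F3), the component orthogonal to $u$ becomes $\Op(\alpha\norm g)=\Op(s\gamma)$. This restores the second condition in \eqref{eq:state}. The value $u^\top g$ is multiplied by $\alpha/(\alpha+\nu)$, so it decreases by $\nu s^{-2}(\sqrt{2a\gamma}+o(\gamma))$.

Since $4/3+\sqrt2<3$, the total decrease of $u^\top g$ in a round lies between $0$ and
\[
 3\nu\gamma/s^2\le3\gamma s^3/(LD)=\gamma/(2N).
\]
Hence \eqref{eq:state} persists through $N$ rounds. At their end,
\[
 f(x)-f^*\ge\frac{\nu(u^\top x)^2}{2\norm u^2}=\frac{(u^\top g)^2}{2\nu\norm u^2}\ge\frac{\gamma D}{10}=\frac{LD^3}{360\,sN^2}.
\]
The function values are non-increasing, $k\le nN\le2k$, and $H^2/(L\varepsilon)=100/s^5$. This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
We use the familiar zigzag of coordinate minimization. On $\R^3$, let $R_1$ select the first coordinate and $R_2$ the other two. Put
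\[
 f(x)=\tfrac12(x_1-x_2)^2+\tfrac\nu2\norm x^2,\qquad \nu=\frac1{4k},\qquad \gamma=\nu D,\qquad \varepsilon=\frac\gamma4 .
\]
Start at the point with gradient $\gamma e_1$. Its function value is at most $\gamma^2/(2\nu)=\nu D^2/2$, so Assumption~\ref{ass:D} holds. The third coordinate remains zero.

Suppose that $a=g_1+g_2\in[\gamma/2,\gamma]$ and that one of $g_1,g_2$ has absolute value at most $k^{-1/4}\gamma$. The other one, $g_i$, equals $a+o(\gamma)$. So level $i$ is selected, with $\alpha=\Op(k^{-1/2})$, and coordinate $i$ changes by $-g_i/(1+\nu+\alpha)=-(a+o(\gamma))$. The new $g_i$ is $\Op(k^{-1/2}\gamma)$, and $a$ decreases by an amount between $0$ and $2\nu\gamma=\gamma/(2k)$. The hypothesis therefore persists for $k$ steps, after which
\[
 \Delta_k\ge\frac\nu4(x_1+x_2)^2=\frac{a^2}{4\nu}\ge\frac{D^2}{64k}=\frac1{25600}\cdot\frac{H^2D^3}{\varepsilon k^2}. \qedhere
\]
\end{proof}

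\subsection{Proof of Proposition~\ref{prop:levels}}\label{app:levels}
\begin{proof}
We use the classical lower bound for convex quadratics \cite[Chapter~7]{NY}, \cite{Nem}. It provides an absolute constant $c_0>0$ such that, in any dimension at least $m/c_0$, every deterministic method that makes $m$ first-order queries has error at least $c_0h\bar D^2/m^2$ on some convex quadratic $\varphi$. This quadratic satisfies $\norm{\nabla^2\varphi}\le h$ and has a minimizer within distance $\bar D$ of the starting point.

Apply this on $\V_j^\perp$ to objectives of the form $f(x)=\varphi((I-Q_j)x)$. They satisfy $H_j\le h$ and have a minimizer with $D_0\le\bar D$. Their reduced Hessians at level $j$ vanish and so carry no information. A Hessian-vector product of a quadratic is a difference of two gradients. Thus $k$ iterations can be simulated by $10k$ first-order queries to $\varphi$, and the claim holds with $c=c_0/100$.
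\end{proof}

\end{document}
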